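# Necessary and Sufficient Conditions for the Consistency of Deep Two-sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep two-sample tests of Kirchler et al. (2020) train a ReLU network on $N$ auxiliary observations and then compare the mean features of two test samples. Their consistency theorem requires $\beta_N^2D_N/N\to0$, where $D_N$ bounds the depth and $\beta_N$ the product of the Frobenius norms of the layers. We determine the exact condition. With $L_N=\min\{D_N,\log\beta_N\}$, consistency is guaranteed if and only if $L_N\to\infty$ and $L_N^2/N\to0$. The norm bound may thus grow like $e^{o(\sqrt N)}$ while the depth is unrestricted. We also find the sharp trade-off between transfer error and training error, and we remove the assumptions of bounded support and of equal training and test sizes. If unpenalized biases are added to the networks, then $\beta_N=o(N^2)$ suffices at any depth, and we obtain the exact condition whenever $\beta_N\ge D_N^a$ for some $a>3$.

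## 1 INTRODUCTION

A two-sample test decides whether two sets of observations share a distribution. On structured data its power depends heavily on how the observations are represented. Kernel tests (Gretton et al., 2012) fix a representation in advance, while classifier tests (Lopez-Paz and Oquab, 2017) spend part of the sample on learning one.

Kirchler et al. (2020) learn the representation on an auxiliary task. Their main theorem states that the resulting tests are consistent if this task is close to the testing task, training is accurate enough, and the network class grows slowly. The last requirement is $\beta_N^2D_N/N\to0$, which forces both $\beta_N=o(\sqrt N)$ and $D_N=o(N)$. Other published capacity bounds relax one of these restrictions at the price of the other (see Section 4).

In this work, we show that consistency is governed by the single quantity $\min\{D_N,\log\beta_N\}$, and we give a condition on it that is both necessary and sufficient. The reason for sufficiency is geometric. A ReLU layer of unit Frobenius norm at least halves the area spanned by two hidden representations, so only about $\log\beta_N$ layers affect the output. For necessity, we construct a fixed pair of distributions on which a nearly optimal network memorizes the training set and is useless on the test set.

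We also study networks with unpenalized biases. Their layers can remain useful at arbitrary depth, and the admissible growth of $\beta_N$ at unrestricted depth turns out to be polynomial.

## 2 PROBLEM STATEMENT & NOTATION

Fix $d\ge2$ and $H=d+1$. We test $H_0:p=q$ for distributions on $\mathbb R^d$, using $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_m\sim q$. For training we have $X'_1,\dots,X'_{n'}\sim p'$ and $Y'_1,\dots,Y'_{m'}\sim q'$. All observations are independent. Put $N=n'+m'$ and $\nu=nm/(n+m)$. In limit statements $N\to\infty$, $n'/m'\to1$ and $\min\{n,m\}\to\infty$. No other relation between the sample sizes is assumed.

The transfer task is described by numbers $\epsilon'$ and $\delta$ with
$$\epsilon'=\tfrac12\|p'-q'\|_1,\qquad \|p-p'\|_1+\|q-q'\|_1\le2\delta .$$
Thus $1-\epsilon'$ is the Bayes risk used by Kirchler et al. Their network class is
$$\mathcal{TF}_N=\Big\{\tanh\circ W_{D-1}\circ\sigma\circ\dots\circ\sigma\circ W_1\ \Big|\ \prod_j\|W_j\|_F\le\beta_N,\ D\le D_N\Big\},$$
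where $\sigma(z)=\max\{0,z\}$, $W_1\in\mathbb R^{H\times d}$, and the other matrices are $H\times H$. The class $\mathcal{TF}^{\,b}_N$ additionally allows an arbitrary bias vector in every layer.

A *schedule* is a sequence of bounds $D_N\in\{2,3,\dots\}\cup\{\infty\}$ and $1\le\beta_N<\infty$. Its *effective depth* is
$$L_N=\min\{D_N,\log\beta_N\}.$$
We write $C$ for absolute constants, $C_H$ for constants depending only on $H$, and $s_1(W)\ge s_2(W)$ for the two largest singular values of $W$.

## 3 DEEP TWO-SAMPLE TESTING

In this section, we recall the tests and their calibration and then state our results.

### 3.1 The Two-sample Tests

#### 3.1.1 Training Step

The training objective and its population version are
$$J_N(\phi)=\frac1N\Big\|\sum_{i}\phi(X_i')-\sum_{i}\phi(Y_i')\Big\|,\qquad J'(\phi)=\tfrac12\|\mathbb E_{p'}\phi-\mathbb E_{q'}\phi\|.$$
Given a leniency $\eta\ge0$, a network $\phi$ in the class is *admissible* if $J_N(\phi)\ge\sup J_N-\eta$, with the supremum taken over the class. A *training rule* is any measurable choice of an admissible network $\phi_N$ from the training data.

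#### 3.1.2 Test Statistic

Let $D_{n,m}=\frac1n\sum_i\phi_N(X_i)-\frac1m\sum_i\phi_N(Y_i)$. The DMMD and DFDA statistics are
$$S_{n,m}=\nu\|D_{n,m}\|^2,\qquad T_{n,m}=\nu D_{n,m}^\top(\hat\Sigma+\rho_{n,m}I)^{-1}D_{n,m}.$$
Here $\hat\Sigma$ is the covariance matrix of the pooled test features, with denominator $n+m-1$, and $\rho_{n,m}>0$ is bounded. Since $\operatorname{tr}\hat\Sigma\le2H$,
$$T_{n,m}\ge S_{n,m}/(2H+\rho_{n,m}).\tag{1}$$

#### 3.1.3 Discussion

The networks in $\mathcal{TF}_N$ have no biases, so the consistency theorem of Kirchler et al. needs a small repair. Let $p=p'$ and $q=q'$ be point masses at $x\neq0$ and $(1+s)x$, where $s=H^{-1/2}$, and let $n'=m'$. Positive homogeneity and the inequality $|\tanh((1+s)z)-\tanh z|\le s$ give $\sup J_N\le1/2$. The zero network is then admissible for $\eta=1/2$, although $\epsilon'=1$.

We use the usual remedy of a constant input coordinate: **all distributions live on the hyperplane $\{x_d=1\}$.** This leaves the class unchanged and makes the biases count towards the norm. The other natural remedy is the class $\mathcal{TF}^{\,b}_N$, which we treat in Section 3.4.

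### 3.2 Control of Type-1 Error

As $\phi_N$ is independent of the test data, permutation calibration has level $\alpha$ at every sample size. Under a uniformly random relabeling of the test data, $\nu D_{n,m}D_{n,m}^\top$ has mean $\hat\Sigma$. Both statistics therefore have permutation mean at most $2H$. By Markov's inequality, the permutation p-value tends to zero whenever the statistic diverges.

Call a network *blind* if its output has the same law under $p$ and $q$. Conditionally on a blind $\phi_N$, the test features are exchangeable. Both statistics then have expectation at most $2H$, and the permutation tests have power at most $\alpha$.

### 3.3 Consistency

A schedule is **consistent** if $S_{n,m}$ and $T_{n,m}$ diverge in probability for every training rule and all $p,q,p',q',\delta,\eta$ with
$$\delta+\eta/\sqrt H<\epsilon'.\tag{2}$$
It **fails** if there are compactly supported $p=p'$ and $q=q'$, a leniency $0<\eta<\epsilon'$, and a training rule whose output is blind with probability tending to one along a subsequence. By Section 3.2, a schedule that fails is not consistent.

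**Theorem 3.1.** *Consider the class $\mathcal{TF}_N$.*

*(i) If $L_N\to\infty$ and $L_N^2/N\to0$, then the schedule is consistent.*

*(ii) Every other schedule fails.*

*(iii) Let $L_N\to\infty$, $\eta>0$, $\delta\ge0$ and $0<\epsilon'\le1$, with $\delta+\eta/\sqrt H>\epsilon'$. Then there are $p\ne q$ and $p',q'$ with these parameters, and a training rule whose output is blind with probability tending to one.*

*Sketch of proof (full proof in Appendix A).* By the area inequality, a network can be cut after $O(\log(\beta_N/u))$ layers at the cost of an error $u$ on a fixed ball. Chaining then bounds the uniform deviation of $J_N$ by a multiple of $L_N/\sqrt N$, up to terms for the tails and the sample imbalance. Conversely, three neurons per layer shatter a set of order $L_N^2$ points. We nest such sets for infinitely many $N$ inside one distribution. ∎

Part (i) improves Theorem 3.2 of Kirchler et al. in four ways. It replaces $\beta_N^2D_N$ by $L_N^2$, and it replaces $\delta+\eta<\epsilon'$ by (2). It allows unbounded training distributions without truncating them. Finally, it does not need $n=n'$ and $m=m'$. The counterexamples in part (ii) satisfy all hypotheses of their theorem other than the one on the schedule.

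Part (i) follows from a finite-sample bound. Let $\epsilon'_N=H^{-1/2}\sup_\phi J'(\phi)$ be the part of $\epsilon'$ that the class can detect. For $B\ge1$ put $R=eB\beta_N$ and
$$V_N(B)=\begin{cases}\min\{D_N,\log R\}^2&\text{for }\mathcal{TF}_N,\\ \min\{D_N^2,\ D_N\log R,\ \sqrt R\}&\text{for }\mathcal{TF}^{\,b}_N.\end{cases}$$

**Theorem 3.2.** *For either class and any $B\ge1$, let*
$$\zeta_N=C_H\sqrt{\frac{V_N(B)}{\min\{n',m'\}}}+(p'+q')(\|x\|>B)+\frac{|n'-m'|}{N}.$$
*For every training rule and $t>0$, with probability at least $1-2e^{-t^2/2}$,*
$$\sqrt{S_{n,m}/H}\ \ge\ 2\sqrt\nu\Big(\epsilon'_N-\delta-\frac{\eta}{\sqrt H}-2\zeta_N-\frac{2t}{\sqrt N}\Big)-1-t .$$
*For $\mathcal{TF}_N$ one can take $C_H=CH^{3/2}$.*

The proof is in Appendix A.2.

Like the original theorem, Theorem 3.1 concerns all training rules at once. A particular optimizer may still succeed under a schedule that fails. We make no claim about equality in (2).

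### 3.4 Consistency with Unpenalized Biases

**Theorem 3.3.** *Consider the class $\mathcal{TF}^{\,b}_N$.*

*(i) If $L_N\to\infty$ and $\min\{D_NL_N,\sqrt{\beta_N}\}/N\to0$, then the schedule is consistent.*

*(ii) Among schedules with $\beta_N\ge D_N^a$ for some fixed $a>3$, every other schedule fails.*

*(iii) If $D_N=\infty$ and $\limsup\beta_N/N^3=\infty$, then the schedule fails.*

*Sketch of proof (full proof in Appendices A and B).* A very deep network that is not nearly constant has an early run of layers of almost rank one. This run maps all inputs close to a bounded number of lines. Along each line, the derivative of the remaining network has bounded variation. The lower bounds use the same construction as Theorem 3.1. ∎

Unlike Theorem 3.1, this result leaves a gap. At unrestricted depth it places the threshold for $\beta_N$ between $N^2$ and $N^3$, in every fixed dimension. The constant $C_H$ that we obtain for this class is exponential in $H$.

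## 4 RELATED WORK

**Neural Two-sample Tests.** The procedure, and the splitting of its error into transfer, estimation and approximation parts, are due to Kirchler et al. (2020). Guarantees for other neural tests were given by Cheng and Cloninger (2019), Liu et al. (2020), Wang et al. (2022) and Hu and Lin (2026). These works fit the network to the distributions being tested and give sufficient conditions for power. We know of no earlier necessary and sufficient condition on depth and norm.

**Capacity of Deep Networks.** The condition of Kirchler et al. comes from the bound of order $\beta_N\sqrt{D_N/N}$ of Golowich et al. (2018). The depth-independent bound of the same authors allows $\beta_N$ up to about $N^{1/4}$. The refinement of Sellke (2023) still needs $\beta_N=o(\sqrt N)$. At fixed width, the pseudo-dimension bounds of Bartlett et al. (2019) allow any norm if $D_N=o(\sqrt N)$, and they supply the terms $D_N^2$ in our results. Coverings of the parameter space (see Deng et al., 2026, for recent refinements) need $D_N=o(N)$. Our term $D_N\log R$ is of this standard kind. None of these bounds applies once $D_N\ge N$ and $\beta_N\ge\sqrt N$.

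**Low Rank and Depth.** Golowich et al. (2018) show that one of the first $\ell$ matrices can be replaced by a rank-one matrix, with error of order $\beta_N/\sqrt\ell$. Related low-rank effects are studied by Timor et al. (2022) and Jacot (2023). Our upper bounds start from this idea. By following pairs of representations, Lemma A.2 obtains an error of order $\beta_N2^{-\ell/2}$. Step 1 of Lemma B.1 is a form of the univariate depth saturation studied by Nakhleh and Nowak (2026).

**Memorization.** Our shattering construction combines bit extraction (Bartlett et al., 1998, 2019) with iterated tent maps (Telgarsky, 2016). We arrange it to work at width three and with a controlled norm.

## A PROOF OF THEOREMS

For a class of $[-1,1]$-valued functions and $0<u\le1$, let $\mathcal N(u)$ be the supremum, over probability measures $Q$, of its $L_2(Q)$ covering number at radius $u$. Our classes have countable pointwise dense subclasses, so all suprema are measurable. Besides McDiarmid's inequality, we use four published results.

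- **(F1)** A ReLU architecture with $W$ parameters and $U$ units has pseudo-dimension at most $CWU$ (Bartlett et al., 2019).
- **(F2)** A class of pseudo-dimension $v\ge1$ has $\log\mathcal N(u)\le Cv\log(e/u)$. For any class, the expected uniform deviation between means and averages of $k$ i.i.d. observations is at most $Ck^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(u)}\,du$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **(F3)** ReLU networks with biases and hidden width $k+1$ are uniformly dense in the continuous real functions on a cube in $\mathbb R^k$ (Hanin and Sellke, 2017).
- **(F4)** Convex functions on a fixed bounded interval, with values and Lipschitz constants bounded by a fixed number, have a uniform $\theta$-cover of logarithmic size $O(\theta^{-1/2})$ (Bronshtein, 1976).

Scalar networks of width $H$ with at most $\ell\ge1$ ReLU layers fit into a single architecture with $\ell$ layers: pad with identity matrices and use $z=\sigma(z)-\sigma(-z)$. Composition with $\tanh$ preserves the pseudo-dimension. With or without biases, the resulting class therefore satisfies
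$$\log\mathcal N(u)\le CH^3\ell^2\log(e/u).\tag{3}$$

### A.1 Effective Depth

Let $\operatorname{area}(h,h')=(\|h\|^2\|h'\|^2-\langle h,h'\rangle^2)^{1/2}$.

**Lemma A.1.** *If $\langle h,h'\rangle\ge0$, then for every matrix $W$,*
$$\operatorname{area}(\sigma(Wh),\sigma(Wh'))\le\tfrac12\|W\|_F^2\operatorname{area}(h,h').$$

*Proof.* Put $y=Wh$ and $y'=Wh'$. We may assume that both are nonzero.

First suppose $\langle y,y'\rangle\ge0$, and let $t=\langle y,y'\rangle/\|y\|^2\ge0$. Subtracting $t\sigma(y)=\sigma(ty)$ from the second vector does not change the area. Hence
$$\operatorname{area}(\sigma(y),\sigma(y'))\le\|\sigma(y)\|\,\|\sigma(y')-\sigma(ty)\|\le\|y\|\,\|y'-ty\|=\operatorname{area}(y,y').$$
The map $W$ multiplies areas by at most $s_1(W)s_2(W)\le\frac12\|W\|_F^2$, which settles this case.

Now suppose $\langle y,y'\rangle<0$. By homogeneity, assume $\|h\|=\|h'\|=1$. Write $h=ce+se'$ and $h'=ce-se'$ with $e,e'$ orthonormal. We can take $c\ge s>0$, because $\langle h,h'\rangle\ge0$ and $h\ne h'$. Then $\operatorname{area}(h,h')=2cs$.

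Let $A=\|We\|^2$ and $A'=\|We'\|^2$. From $\langle y,y'\rangle=c^2A-s^2A'<0$ we get $cA\le sA'$. Therefore
$$\operatorname{area}(\sigma(y),\sigma(y'))\le\frac{\|y\|^2+\|y'\|^2}{2}=c^2A+s^2A'=cs(A+A')-(c-s)(sA'-cA)\le cs\|W\|_F^2.\qquad∎$$

**Lemma A.2.** *Let $f$ be a scalar ReLU network without biases whose product of Frobenius norms is at most $\beta$. For each $\ell\ge1$ there is a network $\tilde f$ of the same width, with at most $\ell$ ReLU layers, such that $|f(x)-\tilde f(x)|\le\beta\,2^{(1-\ell)/2}\|x\|$ for all $x$.*

*Proof.* We may assume that $f$ is nonzero and has more than $\ell$ ReLU layers. By homogeneity it suffices to treat matrices of Frobenius norm one, $\beta=1$ and $\|x\|\le1$.

Let $h_j(x)$ be the output of the $j$th ReLU layer. These vectors have nonnegative entries and norm at most one. Applying Lemma A.1 to layers $2,\dots,\ell$ gives
$$\operatorname{area}(h_\ell(x),h_\ell(x'))\le2^{1-\ell}$$
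for all $x,x'$ in the unit ball.

Let $M>0$ be the maximum of $\|h_\ell\|$ on the ball, attained at $x^*$, and put $v=h_\ell(x^*)/M$. Then
$$\|h_\ell(x)-\langle v,h_\ell(x)\rangle v\|\le\min\{M,\,2^{1-\ell}/M\}\le2^{(1-\ell)/2}.$$
Write $f=F\circ h_\ell$, where $F$ is 1-Lipschitz and positively homogeneous. Since $\langle v,h_\ell(x)\rangle\ge0$, we have $F(\langle v,h_\ell(x)\rangle v)=F(v)\langle v,h_\ell(x)\rangle$. This function of $x$ is the required $\tilde f$. ∎

Let $\mathcal F_B$ consist of the coordinates of the networks in the class under consideration, multiplied by the indicator of $\{\|x\|\le B\}$.

**Lemma A.3.** *The covering numbers of $\mathcal F_B$ satisfy $\int_0^1\sqrt{1+\log\mathcal N(u)}\,du\le C_H\sqrt{V_N(B)}$. For $\mathcal{TF}_N$ one can take $C_H=CH^{3/2}$.*

*Proof.* The class $\mathcal{TF}^{\,b}_N$ is treated in Appendix B. For $\mathcal{TF}_N$, let
$$\ell=\min\{D_N,\ 1+\lceil2\log_2(2R/u)\rceil\}\le C\sqrt{V_N(B)}\,\log(e/u).$$
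By Lemma A.2, on the ball of radius $B$ each coordinate is within $u/2$ of a coordinate of a network with at most $\ell$ ReLU layers. Thus (3) gives $\log\mathcal N(u)\le CH^3V_N(B)\log^3(e/u)$. Integrating the square root proves the claim. ∎

### A.2 Proof of Consistency

*Proof of Theorem 3.2.*

**1. Estimation.** Let $\Delta_N=H^{-1/2}\sup_\phi|J_N(\phi)-J'(\phi)|$. It is at most the largest coordinatewise difference between the vectors that define $J_N$ and $J'$.

Replacing the weights $n'/N$ and $m'/N$ of the two sample averages by $1/2$ costs at most $|n'-m'|/N$. The region $\{\|x\|>B\}$ contributes at most $(p'+q')(\|x\|>B)$ in expectation. The rest is bounded by (F2) and Lemma A.3. Hence $\mathbb E\Delta_N\le\zeta_N$.

Changing one observation changes $\Delta_N$ by at most $2/N$. By McDiarmid's inequality, $\Delta_N\le\zeta_N+t/\sqrt N$ with probability at least $1-e^{-t^2/2}$.

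**2. Training and transfer.** Admissibility gives $J'(\phi_N)\ge\sqrt H(\epsilon_N'-2\Delta_N)-\eta$. Let $\mu=\mathbb E_p\phi_N-\mathbb E_q\phi_N$. Since $\|\phi_N(x)\|\le\sqrt H$,
$$\|\mu\|\ge2J'(\phi_N)-2\sqrt H\delta\ge2\sqrt H\big(\epsilon_N'-\delta-\eta/\sqrt H-2\Delta_N\big).$$

**3. Testing.** Condition on the training data. Then $\mathbb E\|D_{n,m}-\mu\|^2\le H/\nu$. Changing one test observation changes $\|D_{n,m}-\mu\|$ by at most $2\sqrt H/n$ or $2\sqrt H/m$. Thus $\|D_{n,m}-\mu\|\le(1+t)\sqrt{H/\nu}$ with probability at least $1-e^{-t^2/2}$. The triangle inequality and a union bound finish the proof. ∎

*Proof of Theorems 3.1(i) and 3.3(i).* Clearly $\epsilon'_N\le\epsilon'$. We first show that $\epsilon'_N\to\epsilon'$.

Approximate the sign of the difference of the densities of $p'$ and $q'$, in $L_1(p'+q')$, by a continuous function $f$ with $\sup|f|<1$. Choose a cube in the hyperplane that carries nearly all of the mass. By (F3), $\operatorname{artanh}f$ can be approximated uniformly on this cube by a network of width $d$ with biases. One more neuron per layer carries $x_d=1$ and replaces the biases. Copying the output row $H$ times gives a network $\phi$ with $J'(\phi)/\sqrt H$ as close to $\epsilon'$ as we wish. Since $L_N\to\infty$, this fixed network eventually lies in $\mathcal{TF}_N\subset\mathcal{TF}^{\,b}_N$.

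Let $\gamma=\epsilon'-\delta-\eta/\sqrt H>0$, and fix $B$ with $(p'+q')(\|x\|>B)<\gamma/8$. The assumption on the schedule gives $V_N(B)/N\to0$. For each fixed $t$, the bracket in Theorem 3.2 is then eventually at least $\gamma/2$. As $\nu\to\infty$ and $t$ is arbitrary, $S_{n,m}$ diverges in probability. By (1), so does $T_{n,m}$. ∎

### A.3 Proof of Necessity

We identify a real number $z$ with the point $(z,0,\dots,0,1)$ and write $[z]$ for the point mass there. Let $\mathbf 1\in\mathbb R^H$ be the vector of ones. In each construction below, the training rule returns the indicated network when it is admissible, and some admissible network otherwise.

#### A.3.1 Bounded Effective Depth

Suppose $L_N$ is bounded along a subsequence. We show that the schedule fails for either class.

On $[0,1]$, a coordinate of a network is $\beta_N$-Lipschitz. It also has at most $(H+1)^{D_N}$ monotone pieces, because each ReLU layer cuts each linear piece into at most $H+1$ parts. Along the subsequence, its total variation is therefore bounded by a constant $v$.

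For an integer $M\ge2v\sqrt H$, let $p=p'$ and $q=q'$ be uniform on $\{(2j-1)/(2M)\}_{j=1}^M$ and $\{j/M\}_{j=1}^M$, respectively. Then $\epsilon'=1$ and $\sup J'\le\sqrt Hv/(2M)\le1/4$. The supports are finite, so $\Delta_N\to0$ in probability. With probability tending to one along the subsequence, the zero network is admissible for $\eta=1/2$. It is blind.

#### A.3.2 A Shattered Set

A *link* is a map
$$z\mapsto a_0+a_1\sigma(\pm(z-c_1))+a_2\sigma(\pm(z-c_2)),\qquad |a_i|,|c_i|\le2,$$
with the two signs chosen independently. Its *cost* is $|a_1|+|a_2|$. A *chain* is a composition of links, and its cost is the product of their costs.

For a chain $g$ with $r$ links and $\lambda\ge1$, the map $x\mapsto\tanh(\lambda(2g(x_1)-1))\mathbf 1$ is a network with $D=r+2$. Its product of Frobenius norms can be made at most
$$8\lambda\sqrt H\,12^r\quad\text{without biases},\qquad 2\lambda\sqrt H\operatorname{cost}(g)\quad\text{with biases}.\tag{4}$$
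Without biases, use the two neurons of each link and a constant neuron. Each hidden matrix then has at most nine nonzero entries, bounded by 4, and each output row has norm at most $8\lambda$. With biases, scale neuron $i$ of each link by $\sqrt{|a_i|}$. All matrices then have rank at most one, and each link contributes the square root of its cost to two consecutive matrices.

We use the following links:

- the absolute value and the doubling map $2\sigma(z)$, each of cost 2;
- the bends $\sigma(z)+\tau\sigma(z-c)$, of cost $1+|\tau|$;
- the tent $\Lambda(z)=1-|2z-1|$, of cost 4.

For $z\in[0,1]$ and $s\ge1$, the $s$-fold iterate of the tent is $\Lambda^s(z)=2\operatorname{dist}(2^{s-1}z,\mathbb Z)$.

**Lemma A.4.** *Let $k\ge2$ be a power of two and $l\ge1$. There is a set $A\subset[0,1]$ of $kl$ dyadic rationals such that for each $y:A\to\{0,1\}$ some chain $g_y$ satisfies $|g_y-y|\le1/7$ on $A$. This chain has at most $4(k+l)$ links and cost at most $4e^4k^3\,512^l$.*

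*Proof.* Let $A$ consist of the points $z_{ij}=(i+8^{j-l})/k$ for $0\le i<k$ and $0\le j<l$. Put
$$\alpha_i=\tfrac12\sum_{j<l}y(z_{ij})8^{-j}\in[0,4/7].$$
Let $G$ be the continuous function that fixes each $i/k$ and has slopes $1+\alpha_i/k$ and $1-\alpha_i/k$ on the left and right halves of $[i/k,(i+1)/k]$.

On $[0,1]$, $G$ is a composition of $2k$ bends. Indeed, pass through the knots from left to right, starting at $0$ with previous slope 1. At each knot let $c$ be the value of $G$, and let $1+\tau$ be the ratio of the new slope to the previous one. Then $|\tau|\le2/k$, so the total cost is at most $e^4$.

We have $k8^lG(z_{ij})\in8^j\alpha_i/k+\mathbb Z$. With $s=\log_2k+3l+1$, it follows that
$$\Lambda^{s}(G(z_{ij}))\le8^l/k,\qquad \Lambda^{s+\log_2k}(G(z_{ij}))=2\operatorname{dist}(8^j\alpha_i,\mathbb Z).$$
Since $8^j\alpha_i\in\mathbb Z+y(z_{ij})/2+[0,1/14]$, the second quantity is within $1/7$ of $y(z_{ij})$.

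By the first inequality, the $\max\{0,\log_2k-3l\}$ tents that follow the first $s$ receive inputs in $[0,1/2]$. Replace them by doubling maps, which does not change the values on $A$. The resulting chain has $2k+s+\log_2k\le4(k+l)$ links. Its cost is at most $e^4\,4^{s+\log_2k}\,8^l/k=4e^4k^3\,512^l$. ∎

#### A.3.3 From Shattering to Failure

**Lemma A.5.** *Suppose that along a subsequence there are $k_N,l_N$ as in Lemma A.4 with $k_Nl_N\ge cN$, where $c>0$. Suppose also that for each fixed $s,\lambda\ge1$, all the networks*
$$x\mapsto\tanh\!\big(\lambda\,[2g_y(\Lambda^s(|x_1|))-1]\big)\mathbf 1\tag{5}$$
*belong to the class for all large $N$ in the subsequence. Then the schedule fails.*

*Proof.*

**1. One distribution for infinitely many $N$.** Set $s_1=1$. Given $s_t$, choose $N_t$ in the subsequence, larger than all earlier choices, such that the networks (5) with $s=s_t$ and $\lambda=t$ belong to the class. Let $A_t$ be the corresponding set from Lemma A.4. Then choose $s_{t+1}>s_t$ so large that:

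- $2^{s_{t+1}-1-s_j}A_j\subset\mathbb Z$ for all $j\le t$;
- each of the finitely many chains $g_y$ for $A_t$ changes by at most $1/7$ when its argument changes by at most $2^{s_t-s_{t+1}+1}$.

Let $\xi_t$ be independent and uniform on $A_t$, and put $U=\sum_t2^{-s_t}\xi_t$. Almost surely $0<U\le1$. The terms with index below $t$ contribute an integer to $2^{s_t-1}U$, so $|\Lambda^{s_t}(U)-\xi_t|\le2^{s_t-s_{t+1}+1}$. Hence, for every labeling $y$ of $A_t$,
$$|g_y(\Lambda^{s_t}(U))-y(\xi_t)|\le2/7.\tag{6}$$
In particular, $U$ determines $\xi_t$.

Put $\pi=\min\{1,c/(8\sqrt H)\}$ and
$$p=p'=(1-\pi)[0]+\pi\operatorname{Law}(U),\qquad q=q'=(1-\pi)[0]+\pi\operatorname{Law}(-U).$$
Then $\epsilon'=\pi$, and we take $\eta=\pi/2$. Every network (5) is even in $x_1$ and is therefore blind.

**2. A blind network is admissible.** Let $N=N_t$ and $t\to\infty$. Let $K$ count the training points different from $0$. Let $K_0$ be the absolute difference between the numbers of zeros in the two training samples. In probability, $K/N\to\pi$ and $K_0/N\to0$. Thus
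$$\sup J_N\le\sqrt H\,(K+K_0)/N=\sqrt H\pi+o_P(1).$$

Let $K'$ count the nonzero training points that share their value of $\xi_t$ with another nonzero training point. Then $\mathbb EK'\le\pi^2N^2/|A_t|\le\pi^2N/c$. Changing one observation changes $K'$ by at most 2, so $K'/N\le\pi^2/c+o_P(1)$.

For each of the other $K-K'$ nonzero points, set $y(\xi_t)=1$ if it belongs to the first sample and $y(\xi_t)=0$ otherwise. Set all remaining labels to zero. By (6), the network (5) with this labeling satisfies
$$J_N\ge\frac{\sqrt H}{N}\big((K-K')\tanh(3t/7)-K'-K_0\big)\ge\sqrt H\,(\pi-2\pi^2/c)-o_P(1).$$
Since $2\sqrt H\pi^2/c\le\pi/4<\eta$, this network is admissible with probability tending to one. ∎

*Proof of Theorem 3.1(ii).* By Section A.3.1 we may assume $L_N\to\infty$. Then $L_N^2\ge c_0N$ along a subsequence, for some $c_0>0$. Let $k_N=l_N$ be the largest power of two not exceeding $L_N/50$. The chain in (5) has at most $0.16L_N+s+1$ links. By (4), the network has depth at most $0.16L_N+s+3$ and norm product $O(\beta_N^{0.4})$, for fixed $s$ and $\lambda$. It therefore eventually lies in $\mathcal{TF}_N$. Since $k_Nl_N\ge10^{-4}c_0N$, Lemma A.5 applies. ∎

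*Proof of Theorem 3.3(ii) and (iii).* For (ii), we may again assume $L_N\to\infty$. Then $D_NL_N\ge c_0N$ along a subsequence. Let $k_N$ be the largest power of two not exceeding $D_N/16$, and let $l_N=\lfloor(1-3/a)L_N/16\rfloor$. The chains $g_y$ have at most $D_N/2$ links. As $\log512<8$, their cost is
$$O\big(\beta_N^{3/a+(1-3/a)/2}\big)=o(\beta_N).$$
Moreover, $k_Nl_N$ is at least a constant multiple of $N$. By (4), Lemma A.5 applies.

For (iii), take a subsequence with $\beta_N/N^3\to\infty$, a power of two $k_N\in[N,2N)$, and $l_N=1$. The cost is $O(N^3)=o(\beta_N)$, so Lemma A.5 applies again. ∎

#### A.3.4 Sharpness of the Transfer Condition

*Proof of Theorem 3.1(iii).* Write $\epsilon'=a+a'$ with $0<a<\eta/\sqrt H$ and $0\le a'\le\delta$. Set
$$\begin{aligned}p=p'&=(1-\epsilon')[0]+a[1]+a'[2],\\ q'&=(1-\epsilon')[0]+a[-1]+a'[-2],\\ q&=(1-\epsilon')[0]+a[-1]+a'[2].\end{aligned}$$
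Then $p\ne q$, $\|p'-q'\|_1=2\epsilon'$ and $\|q-q'\|_1\le2\delta$.

Fix $\lambda$ with $\sqrt H(\epsilon'-a'\tanh\lambda)<\eta$. The network
$$\phi(x)=\tanh\big(\lambda\sigma(x_1-x_d)-\lambda\sigma(-x_1-x_d)\big)\mathbf 1$$
is blind and eventually belongs to the class. It has $J'(\phi)=\sqrt Ha'\tanh\lambda$, while $\sup J'\le\sqrt H\epsilon'$. The supports are finite, so $\Delta_N\to0$ in probability. Hence $\phi$ is admissible with probability tending to one. ∎

## B NETWORKS WITH UNPENALIZED BIASES

It remains to prove Lemma A.3 for $\mathcal{TF}^{\,b}_N$. Let $\mathbb B$ be the unit ball of $\mathbb R^H$, and view $\mathbb R^d$ as a subspace of $\mathbb R^H$. A *centered layer* is a map
$$\Phi(h)=\sigma(Wh+b)-\sigma(b),\qquad\|W\|_F\le1.$$
It is $s_1(W)$-Lipschitz and fixes the origin, so it maps $\mathbb B$ into itself. Clipping the entries of $b$ to $[-1,1]$ does not change it on $\mathbb B$.

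Let $\mathcal G$ consist of the functions $w^\top\Phi_r\circ\dots\circ\Phi_1$ on $\mathbb B$, with $\|w\|\le1$ and $r\ge0$ arbitrary. Errors made in different layers at most add up. Covering the parameters of each layer at scale $\theta/(C_H\ell)$ therefore shows the following. For $\ell\ge1$ and $0<\theta\le1/2$, the compositions of at most $\ell$ centered layers, with or without a final $w$, have a uniform $\theta$-cover on $\mathbb B$ of logarithmic size at most
$$C_H\,\ell\log(\ell/\theta).\tag{7}$$

**Lemma B.1.** *For $0<\theta\le1/2$, the class $\mathcal G$ has a uniform $3\theta$-cover of logarithmic size at most $C_H\theta^{-1/2}$.*

*Proof.*

**1. Restriction to a line.** For a continuous piecewise linear $\psi:\mathbb R\to\mathbb R$ with successive slopes $a_1,\dots,a_k$, let $v(\psi)$ be the total variation of the sequence $(0,a_1,\dots,a_k,0)$. This is a seminorm that vanishes on constants.

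We claim that $v(\sigma\circ\psi)\le v(\psi)$. Applying $\sigma$ replaces the slopes on each component of $\{\psi<0\}$ by zero. On a bounded component, the first slope is negative and the last is positive. A zero can thus be inserted among these slopes without changing the variation. For an unbounded component we use the zero at the end of the sequence. Deleting the other slopes of the component cannot increase the variation, which proves the claim.

Now restrict $F=w^\top\Phi_r\circ\dots\circ\Phi_1$ to a line in $\mathbb R^H$, parametrized at unit speed. Let $v_j$ be the vector of seminorms of the coordinates after $j$ layers. Then $\|v_0\|=2$, and $v_j\le|W_j|v_{j-1}$ entrywise, where $|W_j|$ is the matrix of absolute values. Since $|W_j|$ has Frobenius norm at most one, $v(F)\le2$.

On the part of the line inside $2\mathbb B$ we also have $|F|\le2$. There $F$ is a difference of two convex functions whose values and Lipschitz constants are bounded by an absolute constant. By (F4), these restrictions have a uniform $\theta$-cover of logarithmic size at most $C\theta^{-1/2}$.

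**2. A run of thin layers.** Call a layer *thin* if $s_2(W)\le\theta^{1/8}$. Any other layer has
$$s_1(W)\le(1-\theta^{1/4})^{1/2}\le\exp(-\theta^{1/4}/2).$$
Let $K=\lceil2\theta^{-1/4}\log(1/\theta)\rceil$. For $\ell=16K$, the bound (7) is at most $C_H\theta^{-1/2}$. This takes care of all $f\in\mathcal G$ with at most $16K$ layers.

For a deeper $f$, divide the first $16K$ layers into $K$ consecutive groups of 16. If every group contains a layer that is not thin, then $|f|\le\theta$, and the zero function covers $f$. Otherwise some group consists of thin layers. Write $f=F\circ G$, where $G$ comprises all layers up to the end of that group.

The group has at most $2^{16H}$ activation patterns. On each pattern it agrees with an affine map, whose matrix $M$ is a product of the 16 weight matrices and diagonal matrices with entries in $\{0,1\}$. The product $s_1s_2$ is submultiplicative, so
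$$s_2(M)^2\le s_1(M)s_2(M)\le(\theta^{1/8})^{16}=\theta^2.$$
Such an affine map sends $\mathbb B$ to within $\theta$ of a line. Hence $G(\mathbb B)$ lies within $\theta$ of a union of $2^{16H}$ lines.

**3. The cover.** By (7) at radius $\theta/2$, the maps $G$ arising in Step 2 have a uniform $\theta$-net of logarithmic size at most $C_H\theta^{-1/2}$ whose elements are themselves such maps. For each element $\tilde G$, fix its lines. Let $P(x)$ be the point on these lines nearest to $\tilde G(x)$, with ties broken by the index of the line. Then $P(x)\in2\mathbb B$.

If $G$ is within $\theta$ of $\tilde G$, then $|f(x)-F(P(x))|\le2\theta$, because $F$ is 1-Lipschitz. The map $P$ depends only on $\tilde G$. It thus suffices to cover $F$ to accuracy $\theta$ on each of the lines. By Step 1, this adds at most $C2^{16H}\theta^{-1/2}$ to the logarithmic size. ∎

*Proof of Lemma A.3 for $\mathcal{TF}^{\,b}_N$.* Rescale the layers by positive homogeneity, and subtract from each hidden layer its value at the origin. On $\{\|x\|\le B\}$, each coordinate then takes the form $\tanh(Rf(x/B)+b_0)$, where $b_0\in\mathbb R$ and $f\in\mathcal G$ has at most $D_N$ layers.

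As $|f|\le1$, clipping $b_0$ to $|b_0|\le R+\log(8/u)$ changes the function by at most $u/4$. Rounding $b_0$ to a grid of mesh $u/4$ then requires logarithmic size at most $C\log(R/u)$. Cover $f$ at radius $u/(2R)$, using either (7) or Lemma B.1. Together with (3), this gives
$$\log\mathcal N(u)\le C_H\min\Big\{D_N^2\log(e/u),\ \ D_N\log(D_NR/u),\ \ \sqrt{R/u}\Big\}.$$
The entropy integral is therefore at most $C_H\min\{D_N^2,\,D_N\log(D_NR),\,\sqrt R\}^{1/2}$. If $D_N\le R$, then $\log(D_NR)\le2\log R$. If $D_N>R$, then $V_N(B)=\sqrt R$. In both cases the integral is at most $C_H\sqrt{V_N(B)}$. ∎
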